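# The Memory Needed for Optimal Subsampling of Data Streams with Measurement Constrained Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the responses in a data stream are expensive, only a fraction $\rho$ of them can be measured, and the choice must often be made by a device with little memory. This article determines, up to logarithmic factors, how much memory statistical efficiency requires in a multinomial logistic model with $d$ parameters. Coming within a factor $1+\varepsilon$ of the smallest mean squared error attainable by any procedure takes
$$\min\{d\log(e/\rho)/\varepsilon^2,\ d^2\}$$
bits. The upper bound is attained by a one-pass, first-order algorithm whose subsampling probabilities are built from a few random vectors. Their number depends neither on the dimension nor on the covariate distribution. The lower bound holds even if the covariate distribution is known and only the selection rule is limited in size. Both bounds are nonasymptotic.

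**Keywords:** A-optimality; Memory lower bound; Multinomial logistic model; Online updating; Poisson sampling

## 1. Introduction

In many data streams the covariates are recorded automatically, while each response must be obtained by hand. The analyst then faces two shortages: few responses can be measured, and little can be remembered about the observations that have passed. The shortages interact, because the value of one response depends on which others are measured.

Yu et al. (2024) ask for three things from a method for such data. It should answer promptly, use its labels efficiently, and store little. Building on optimal subsampling for static data (Wang, Zhu, and Ma 2018; Zhang, Ning, and Ruppert 2021), they combine Poisson subsampling with gradient updates and find the probabilities that are best for the resulting estimator. This leaves open whether the three requirements are compatible when efficiency is judged against all procedures. With $r$ labels in each of $T$ blocks, their estimator has asymptotic variance of order $1/(rT^\alpha)$ for some $\alpha<1$, and their optimal probabilities use a $d\times d$ matrix. Inverse probability weighting can itself lose an unbounded factor (Kolossov, Montanari, and Tandon 2023).

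Without a storage limit, the best accuracy is given by an optimal bounded design (Wynn 1982; Fedorov 1989). Chaudhuri et al. (2015) and Yang et al. (2026) give design-based methods for a stored pool of covariates. Closest to our setting, Pronzato and Wang (2021) reach the optimal design asymptotically in one pass by updating its information matrix. Such matrices become an obstacle when there are many features or categories. Chen, Wen, and Biros (2024) therefore use random probes and block-diagonal approximations, whose accuracy they assess empirically. Memory lower bounds are known for fully labeled regression (Dagan, Kur, and Shamir 2019; Sharan, Sidford, and Valiant 2019). To our knowledge, neither a $(1+\varepsilon)$-efficient subsampling method with subquadratic memory nor a memory lower bound for efficient selection has been given.

The goal of this article is to supply both. Write $L=\log(e/\rho)$. We construct a one-pass algorithm that stores $O(kd)$ numbers. Its mean squared error is within a factor $1+O(\sqrt{L/k}+L/k)$ of the information bound for unrestricted procedures. Conversely, every selection rule described by $kd$ bits loses a factor $1+\Omega(\sqrt{L/k})$ on some stream, until $k$ is of order $d$. The term $L/k$ is also necessary, up to a logarithm. Thus any fixed efficiency below one can be reached with memory and update time nearly linear in $d$, whereas full efficiency requires quadratic memory.

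Several ingredients are borrowed. Our probabilities solve a smoothed form of the dual design problem of Elfving (1952). Replacing the A-criterion by a few random probes goes back at least to Haber, Horesh, and Tenorio (2008). Saibaba and Ipsen (2025) bound the error of that replacement by uniform convergence, with bounds that depend on the size of the design space. We instead apply the identity of Stein (1981) to the optimizer, which removes this dependence. The first lower bound adapts the argument for approximate membership testers of Carter et al. (1978).

The order $d/\varepsilon^2$ also appears in Andoni et al. (2016), as the size of a sketch of a given positive semidefinite quadratic form. Neither of our bounds follows from that result. The form that defines the optimal rule is not given, but solves a $d\times d$ fixed-point equation, and a good sampler need not evaluate any quadratic form.

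Section 2 presents the model and the information bound. Section 3 gives the subsampling probabilities, the algorithm, and the lower bound. Section 4 concludes. The proofs are in the supplementary material that follows it.

## 2. Multinomial Logistic Model and its Information Bound

### 2.1. Multinomial Logistic Model

Let $(x_t,y_t)$, $t=1,\dots,N$, be independent copies of $(x,y)$, where $x\sim F$ and
$$\mathrm{pr}(y=j\mid x)=\pi_j(x,\beta)=\frac{\exp\{z_j(x)^{\mathrm T}\beta\}}{\sum_{l=1}^J\exp\{z_l(x)^{\mathrm T}\beta\}},\qquad j=1,\dots,J. \tag{1}$$
The maps $z_j$ into $\mathbb R^d$ are known, and $z_J=0$. Both common and category-specific coefficients can be written in this way. With $\bar z=\sum_j\pi_jz_j$, the negative score and the information of one response are
$$u(\beta;x,y)=\bar z-z_y,\qquad H(x,\beta)=\sum_j\pi_j(z_j-\bar z)(z_j-\bar z)^{\mathrm T}.$$
The matrix $H$ is also the Jacobian of $u$.

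Throughout, $0<\rho\le1/2$ and $L=\log(e/\rho)$. The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the Loewner order.

*Assumption 1.* For all $j$ and $x$, $\|z_j(x)\|\le1$. Also $\|\beta_{\rm true}\|\le B-1$ for a known $B$.

*Assumption 2.* For a known $\mu>0$, $\mathrm EH(x,\beta)\succeq\mu I$ on $\Lambda=\{\|\beta\|\le B\}$.

Assumption 1 fixes the scale of bounded features, and Assumption 2 makes the model identifiable. No density or margin condition is placed on $F$. The derivative of $v^{\mathrm T}Hv$ in a direction $a$ is $\sum_j\pi_j\{v^{\mathrm T}(z_j-\bar z)\}^2a^{\mathrm T}(z_j-\bar z)$, which is at most $2\|a\|v^{\mathrm T}Hv$ in absolute value. Hence
$$\begin{gathered}\|u\|\le2,\qquad \operatorname{tr}H\le1,\qquad H(x,\beta')\preceq e^{2\|\beta'-\beta\|}H(x,\beta),\\ \|H(x,\beta')-H(x,\beta)\|\le2\|\beta'-\beta\|.\end{gathered} \tag{2}$$

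### 2.2. Subsampling Procedures and Their Relative Risk

Let $R_t$ indicate that $y_t$ is measured. Every procedure must meet the budget $\mathrm E\sum_tR_t\le\rho N$ for all $(F,\beta)$ under consideration. For $T$ blocks of size $n$ with $r$ expected labels in each, $N=nT$ and $\rho=r/n$.

Call a function $p(x)\in[0,1]$ *admissible* if $\mathrm Ep(x)\le\rho$. Its information per label, and the best value of the A-criterion, are
$$M(p,\beta)=\rho^{-1}\mathrm E\{p(x)H(x,\beta)\},\qquad \Phi(\beta)=\inf_{p\ \rm admissible}\operatorname{tr}M(p,\beta)^{-1}.$$
The trace is infinite if $M$ is singular. Since $\operatorname{tr}M\le1$ and $p\equiv\rho$ is admissible, $d^2\le\Phi\le d/\mu$ on $\Lambda$. The *relative risk* of a procedure with estimator $\hat\beta$ is
$$\mathcal R(F,\beta)=\rho N\,\mathrm E\|\hat\beta-\beta\|^2/\Phi(\beta).$$

The following standard consequence of the van Trees inequality shows that $\mathcal R=1$ is the right benchmark. It covers procedures that know $F$, see all covariates in advance, choose labels adaptively, and have unlimited memory.

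*Lemma 2.1.* Let Assumptions 1 and 2 hold, and fix $\beta_0\in\Lambda$ and $r>0$. Give $\beta$ the product cosine-squared prior on the cube with center $\beta_0$ and half-width $r/\sqrt d$. Under this prior, put $\bar p(x)=N^{-1}\sum_t\mathrm{pr}(R_t=1\mid x_t=x)$. Then $\bar p$ is admissible, and
$$\sup_{\|\beta-\beta_0\|\le r}\mathcal R(F,\beta)\ \ge\ e^{-4r}\left\{\frac{\Phi(\beta_0)}{\operatorname{tr}M(\bar p,\beta_0)^{-1}}+\frac{\pi^2d^2}{\mu r^2\rho N}\right\}^{-1}. \tag{3}$$

The first fraction is at most one. The right side is therefore at least $1-o(1)$ when $r\to0$ and $r^2N\to\infty$.

## 3. Subsampling Strategies with Limited Memory

### 3.1. Nearly Optimal Probabilities from a Few Random Vectors

The optimal design measures $y$ when $\operatorname{tr}\{M_*^{-2}H(x,\beta)\}$ exceeds a threshold, where $M_*$ is the information matrix of that same design. We replace this matrix fixed-point problem by a convex problem in $kd+1$ variables.

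Fix $\beta\in\Lambda$, integers $k,q\ge1$, and $\lambda>0$. For $V\in\mathbb R^{d\times k}$ and $w\ge0$, let
$$s_V(x)=\operatorname{tr}\{V^{\mathrm T}H(x,\beta)V\},\qquad f(w)=(1+w^{q+1})^{1/(q+1)}-1.$$
Put $\varphi=f'$, $\psi(w)=w\varphi(w)-f(w)$, and $b=\rho^{1/q}q/(q+1)$. The function $\varphi$ is a smooth version of the indicator of $w>1$. Let $G\in\mathbb R^{d\times k}$ have independent standard normal entries. For $\tau>0$, define
$$Q_G(V,\tau)=\rho^{-1}\mathrm E_x\big[\tau f\{s_V(x)/\tau\}\big]+b(\tau+\tau^{-1})+\lambda\|V\|_F^2-2\langle G,V\rangle. \tag{4}$$

*Theorem 3.1.* Let Assumptions 1 and 2 hold. For every $G$, the function $Q_G$ is convex and has a unique minimizer $(V_G,\tau_G)$, and $p_G(x)=\varphi\{s_{V_G}(x)/\tau_G\}$ is admissible. Moreover,
$$\mathrm E_G\operatorname{tr}\{M(p_G,\beta)+\lambda I\}^{-1}\le\Gamma\,\Phi(\beta),\qquad \Gamma=\Big(1+\frac{2q}k\Big)\Big(e^{L/q}+\frac1k\Big). \tag{5}$$
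For $q=\lceil L+\sqrt{kL}\rceil$, we have $\Gamma\le1+11\sqrt{L/k}+16L/k$.

*Remark 1.* The factor $e^{L/q}$ is the cost of smoothing the threshold. The factor $1+2q/k$ is the cost of fitting the design to the particular vectors in $G$. Some smoothing is needed. Take binary logistic regression at $\beta=0$, with $x$ uniform on $d\ge2$ basis vectors, $\rho\le1/d$, and $k=1$. The design that minimizes $G^{\mathrm T}M^{-1}G$ has $\operatorname{tr}M^{-1}=4\sum_i|G_i|\sum_j|G_j|^{-1}$, whose mean is infinite.

### 3.2. One-Pass Subsampling and Estimation

Because (4) is an expectation over covariates, it can be minimized from unlabeled observations. All three stages of the algorithm use the recursion
$$\theta_t=\Pi_D\big(\theta_{t-1}-\nu^{-1}t^{-2/3}g_t\big), \tag{6}$$
where $\Pi_D$ is the projection on a convex set $D$. The counter $t$ restarts in each stage.

> **Algorithm 1: Online Poisson subsampling with $k$ random vectors.**
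>
> **Input.** An integer $k\ge1$ and $\delta\in(0,1]$. Set $q=\lceil L+\sqrt{kL}\rceil$, $\lambda=\delta\mu$, $K=\lceil100dkL/\lambda\rceil$, and $n_0=\lceil K^{53}\rho^{-4}\rceil$.
>
> **Stage 1 (pilot; $n_0$ observations).** Draw $R_t\sim\mathrm{Bernoulli}(\rho)$. Run (6) from $0$ with $D=\Lambda$, $\nu=\rho\mu$, and $g_t=R_tu(\theta_{t-1};x_t,y_t)$. Round the last iterate toward zero to multiples of $K^{-8}$, and call it $\tilde\beta$. From now on, $s_V$ and $Q_G$ are formed at $\tilde\beta$.
>
> **Stage 2 (design; $n_0$ observations, no labels).** Draw $G$, and replace it by $0$ if $\|G\|_F^2>K$. Run (6) for $\theta=(V,\tau)$ from $(0,1)$, with $D=\{\|V\|_F\le K^2,\ 1\le\tau\le K^2\}$, $\nu=K^{-7}$, and
> $$g_t=\Big(2\rho^{-1}\varphi(w_t)H(x_t,\tilde\beta)V+2\lambda V-2G,\ \ b(1-\tau^{-2})-\rho^{-1}\psi(w_t)\Big),$$
> where $w_t=s_V(x_t)/\tau$. Round the last iterate as in Stage 1 to obtain $(\hat V,\hat\tau)$. Put
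> $$\hat p(x)=e^{-3\delta}\big[\varphi\{s_{\hat V}(x)/\hat\tau\}+\delta\rho\big].$$
>
> **Stage 3 (estimation; $n=N-2n_0$ observations).** Draw $R_t\sim\mathrm{Bernoulli}\{\hat p(x_t)\}$. Run (6) from $0$ with $D=\Lambda$, $\nu=e^{-3}\rho\lambda$, and $g_t=R_tu(\theta_{t-1};x_t,y_t)$.
>
> **Output.** The average $\hat\beta=n^{-1}\sum_{t=1}^n\theta_{t-1}$ of the Stage 3 iterates.

The gradients in Stage 3 are unweighted, and the iterates are averaged as in Polyak and Juditsky (1992). Both $HV$ and $s_V$ are computed from the vectors $V^{\mathrm T}(z_j-\bar z)$, so $H$ is never formed.

*Memory* means the number of bits kept between observations. Arithmetic within one update is exact. The matrix $G$ and the iterates are stored after rounding toward zero to multiples of $N^{-3}$.

*Theorem 3.2.* Let Assumptions 1 and 2 hold, let $N\ge(K/\rho)^C$, and put $k'=\min(k,d)$. Then Algorithm 1 meets the budget, and the following results hold.

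(i) Its relative risk satisfies
$$\mathcal R(F,\beta_{\rm true})\le e^{10\delta}\big(1+11\sqrt{L/k}+16L/k\big).$$

(ii) It can be run with $O(k'd\log N)$ bits of memory and $O(Jk'd)$ operations per observation. The rule $\hat p$ is specified by $O(k'd\log K)$ bits.

The conditioning of the problem does not enter the bound in (i). It enters the required stream length polynomially and the size of the rule logarithmically.

### 3.3. A Matching Lower Bound

Yu et al. (2024) suggest running the sampler on a sensor that is synchronized with a data center. We prove the lower bound in this setting, with no restriction on the center.

*Definition 1.* A procedure is an *$S$-bit sampler* if it measures $y_t$ with probability $p_t(x_t,m_t,\omega)$, where:

- the seed $\omega$ is independent of the data;
- neither the functions $p_t$ nor the law of $\omega$ depends on $F$;
- the message $m_t\in\{0,1\}^S$ is chosen before $x_t$ arrives.

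The messages and the final estimator may depend arbitrarily on $F$, $\omega$, and everything observed so far.

Any one-pass algorithm that keeps $S$ bits and decides on arrival is an $S$-bit sampler. Algorithm 1 is one with $S=O(k'd\log K)$. Let $\mathcal C_d$ be the class of pairs $(F,\beta)$ for binary logistic regression, $z_1(x)=x$, that satisfy Assumptions 1 and 2 with $B=2$ and $\mu=1/(500d^3)$.

*Theorem 3.3.* There are absolute constants $c_0,c_1,C>0$ with the following property. Suppose that $\max(d,L^2)\le S\le c_0d^2$ and $\rho N\ge Cd^7$, and put $\gamma=dL/S$. Then every $S$-bit sampler satisfies
$$\sup_{\mathcal C_d}\mathcal R\ \ge\ 1+c_1\Big\{\sqrt\gamma+\frac{\gamma}{\log(2+\gamma)}\Big\}.$$

For $S=kd$ we have $\gamma=L/k$, so the two terms correspond to those in Theorem 3.2. In the hard streams, the points worth measuring are hidden among many others of the same norm, and a small sampler cannot recognize enough of them. Combining the two theorems gives the main result.

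*Corollary 3.4.* Let $0<\varepsilon\le c$, $L\le cd$, and $N\ge\{d/(\varepsilon\rho)\}^C$. Put
$$S_\varepsilon=\min(dL/\varepsilon^2,\ d^2).$$

(i) The least $S$ for which some $S$-bit sampler has $\sup_{\mathcal C_d}\mathcal R\le1+\varepsilon$ lies between $cS_\varepsilon$ and $CS_\varepsilon\log(d/\varepsilon)$.

(ii) The least memory of a one-pass algorithm that decides on arrival and has this guarantee lies between $cS_\varepsilon$ and $CS_\varepsilon\log N$.

The gap in (i) does not involve $\rho$. The factor $\log(e/\rho)$ is therefore a real cost of a small sampling fraction.

## 4. Conclusion

Prompt updates, efficient use of labels, and small storage are compatible up to any fixed loss $\varepsilon$ of efficiency. About $\log(e/\rho)/\varepsilon^2$ vectors can replace the information matrix, and no selection rule is substantially smaller in the worst case.

The results have limits. The bounds differ by logarithmic factors. The upper bound assumes a correctly specified model with linear predictors and bounded features. The lower bound concerns decisions made on arrival. Finally, the length $n_0$ was chosen for a short proof: it is polynomial but far too large for practice, and no numerical study is reported here. Finding the shortest stream on which this tradeoff can be attained is a natural next question.

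## Supplementary Material

### S.1. Proof of Lemma 2.1

The budget gives $\mathrm E\bar p\le\rho$. Given the covariates and the randomness of the procedure, the likelihood is $\prod_{t:R_t=1}\pi_{y_t}(x_t,\beta)$. Its Fisher information is $\mathrm E\sum_tR_tH(x_t,\beta)$. By (2), the prior mean of this matrix is at most $e^{2r}\rho N\bar M$, where $\bar M=M(\bar p,\beta_0)$. The prior has information $\pi^2dr^{-2}I$.

By the van Trees inequality, the Bayes error matrix dominates the inverse of the sum of these two informations (see Gill and Levit 1995). With $a=\pi^2d/(r^2\rho N)$, this gives
$$\rho N\sup_\beta\mathrm E\|\hat\beta-\beta\|^2\ge e^{-2r}\operatorname{tr}(\bar M+aI)^{-1}\ge e^{-2r}\big(1/\operatorname{tr}\bar M^{-1}+a\big)^{-1}.$$
Now use $\Phi(\beta)\le e^{2r}\Phi(\beta_0)$ and $\Phi(\beta_0)\le d/\mu$. ∎

### S.2. Proof of Theorem 3.1

Direct calculation gives
$$\varphi(w)=\Big(\frac{w^{q+1}}{1+w^{q+1}}\Big)^{q/(q+1)},\qquad \psi=1-\big(1-\varphi^{1+1/q}\big)^{q/(q+1)}.$$
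Thus $\varphi$ and $\psi$ take values in $[0,1]$, and
$$0\le w\varphi'(w)\le q\varphi(w),\qquad \psi\ge\frac q{q+1}\varphi^{1+1/q},\qquad f(w)\ge(w-1)_+. \tag{S1}$$

*Step 1: the minimizer and the budget.* The function $\tau f(s/\tau)=\|(s,\tau)\|_{q+1}-\tau$ is convex and is nondecreasing in $s\ge0$. Since $s_V$ is convex in $V$, the first term of (4) is convex. Therefore
$$\tfrac12\nabla^2Q_G\succeq\operatorname{diag}(\lambda I,\ b\tau^{-3}). \tag{S2}$$
Also $Q_G\to\infty$ as $\tau\to0$ or $\|(V,\tau)\|\to\infty$. Hence there is a unique minimizer $(V,\tau)$.

Write $w=s_V(x)/\tau$ and $M=M(p_G,\beta)$. The first-order conditions are
$$(M+\lambda I)V=G,\qquad \mathrm E\psi(w)=\rho b(1-\tau^{-2}). \tag{S3}$$
The second gives $\tau\ge1$. Together with (S1), it also gives $\mathrm Ep_G^{1+1/q}\le\rho^{1+1/q}$. Jensen's inequality then yields $\mathrm Ep_G\le\rho$.

*Step 2: an upper bound on $\mathrm E\langle G,V\rangle$.* Let $p^\circ$ be admissible, with $M^\circ=M(p^\circ,\beta)$ nonsingular. By (S1), $aw\le f(w)+a$ for all $a\in[0,1]$. Take $a=bp^\circ(x)$ and multiply by $\tau$ to get
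$$bp^\circ s_V\le p_Gs_V-\tau\psi(w)+\tau bp^\circ.$$
Taking expectations over $x$ and using (S3),
$$b\operatorname{tr}(V^{\mathrm T}M^\circ V)\le\operatorname{tr}(V^{\mathrm T}MV)+b/\tau\le\langle G,V\rangle+1.$$
On the other hand,
$$2\langle G,V\rangle\le b\operatorname{tr}(V^{\mathrm T}M^\circ V)+b^{-1}\operatorname{tr}\{G^{\mathrm T}(M^\circ)^{-1}G\}.$$
Combine these inequalities, average over $G$, and take the infimum over $p^\circ$. Since $b^{-1}\le e^{L/q}$,
$$\mathrm E_G\langle G,V\rangle\le ke^{L/q}\Phi(\beta)+1. \tag{S4}$$

*Step 3: a lower bound on $\mathrm E\langle G,V\rangle$.* The minimizer solves $\frac12\nabla Q_0(V,\tau)=(G,0)$. By the implicit function theorem, the Jacobian of $G\mapsto V$ is the $V$-block of $(\frac12\nabla^2Q_0)^{-1}$. By (S2), its norm is at most $1/\lambda$. Let $G_j$ and $V_j$ denote columns. Gaussian integration by parts gives
$$\mathrm E_G\langle G,V\rangle=\sum_{j=1}^k\mathrm E_G\operatorname{tr}(\partial V_j/\partial G_j).$$

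A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Hence $\partial V_j/\partial G_j\succeq A_j^{-1}$, where
$$A_j=\tfrac12\nabla^2_{V_j}Q_0=M+\lambda I+\frac2{\rho\tau}\mathrm E_x\{\varphi'(w)HV_jV_j^{\mathrm T}H\}.$$
The matrix $H^{1/2}VV^{\mathrm T}H^{1/2}$ is positive semidefinite with trace $s_V$. So $\sum_jHV_jV_j^{\mathrm T}H\preceq s_VH$, and (S1) gives
$$\frac1k\sum_jA_j\preceq M+\lambda I+\frac2{k\rho}\mathrm E_x\{w\varphi'(w)H\}\preceq\Big(1+\frac{2q}k\Big)(M+\lambda I).$$
Since $A\mapsto\operatorname{tr}A^{-1}$ is convex and decreasing,
$$\mathrm E_G\langle G,V\rangle\ge\frac k{1+2q/k}\,\mathrm E_G\operatorname{tr}(M+\lambda I)^{-1}.$$
With (S4) and $\Phi\ge1$, this proves (5).

Finally, put $a=\sqrt{L/k}$. For the stated $q$, we have $2q/k\le2a+4a^2$ and $e^{L/q}+1/k\le1+3\min(1,a)$. Hence $\Gamma\le1+11a+16a^2$. ∎

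### S.3. Proof of Theorem 3.2

The stochastic approximation arguments follow Polyak and Juditsky (1992) and Bach and Moulines (2011). We give them in full to cover projection and rounding.

*Lemma S.1.* Let $D$ be closed and convex, with $\theta_*\in D$. Suppose that $\|g_t\|\le A$ and $\mathrm E(g_t\mid\text{past})=\bar g(\theta_{t-1})$, where on $D$
$$\|\bar g\|\le A,\qquad\langle\bar g(\theta),\theta-\theta_*\rangle\ge\nu\|\theta-\theta_*\|^2.$$
If each $\theta_t\in D$ lies within $(A/\nu)t^{-2}$ of the right side of (6), then
$$\mathrm E\|\theta_t-\theta_*\|^4\le96(A/\nu)^4t^{-4/3}.$$

*Proof.* Rescale so that $A=\nu=1$. The hypotheses give $\|\theta-\theta_*\|\le1$ on $D$. With $X_t=\|\theta_t-\theta_*\|^2$ and $a_t=t^{-2/3}$,
$$X_t\le X_{t-1}-2a_t\langle g_t,\theta_{t-1}-\theta_*\rangle+4a_t^2.$$
Square this, take expectations, and use $16a^2X\le aX^2+64a^3$. The result is
$$\mathrm EX_t^2\le(1-4a_t)\mathrm EX_{t-1}^2+16a_t^2\mathrm EX_{t-1}+32a_t^4\le(1-3a_t)\mathrm EX_{t-1}^2+96a_t^3.$$
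The claim $\mathrm EX_t^2\le96a_t^2$ is trivial for $t\le5$. For $t\ge6$ it follows by induction, since $3a_t\le1$ and $a_{t-1}^2\le(1+2a_t)a_t^2$. ∎

Rounding toward zero preserves each set $D$ in Algorithm 1. For the stated $N$, the errors from storing $G$ and the iterates are within the tolerance of Lemma S.1.

*Step 1: Stages 1 and 2.* In Stage 1, the lemma applies with $A=2$ and $\theta_*=\beta_{\rm true}$. By Markov's inequality, $\|\tilde\beta-\beta_{\rm true}\|\le2/K\le\delta$ except with probability at most $\rho K^{-2}$. Also
$$\mathrm{pr}(\|G\|_F^2>K)\le2^{dk/2}e^{-K/4}\le\rho K^{-2}.$$

Suppose that $\|G\|_F^2\le K$. By (S3), $\|V_G\|_F\le K^2$ and $\tau_G\ge1$. Moreover $b\tau_G-K/\lambda\le Q_G(0,1)=2b$ and $b\ge1/e$, so $\tau_G\le K^2$. Thus the minimizer lies in $D$.

By (S2), the lemma applies to Stage 2 with $\nu=K^{-7}$ and $A=7K^2/\rho$. The last iterate is within $K^{-7}/2$ of the minimizer, except with probability at most
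$$96(2K^7)^4(7K^9/\rho)^4n_0^{-4/3}\le\rho K^{-2}.$$
The final rounding adds at most $K^{-7}/2$. Let $\mathcal E$ be the event that none of these three exceptions occurs. Then $\mathrm{pr}(\mathcal E^c)\le3\rho K^{-2}$.

*Step 2: the rule $\hat p$.* Put $w_0=(\delta\rho)^{1/q}\ge\delta/e$. Use $\varphi'\le q\varphi/w$ for $w\ge w_0$, and $\varphi'\le qw^{q-1}$ for $w\le w_0$. This shows that $\log\{\varphi(w)+\delta\rho\}$ has derivative at most $q/w_0\le K$. The map $(V,\tau)\mapsto s_V(x)/\tau$ is $2K^4$-Lipschitz on $D$. Hence, on $\mathcal E$,
$$e^{-4\delta}(p_G+\delta\rho)\le\hat p\le e^{-2\delta}(p_G+\delta\rho).$$
Each Stage 3 response is therefore measured with probability at most $e^{-\delta}\rho+3\rho K^{-2}\le\rho$. The budget is met.

By (2), on $\mathcal E$ we have
$$M(\hat p,\beta_{\rm true})\succeq e^{-6\delta}\{M(p_G,\tilde\beta)+\lambda I\},\qquad\Phi(\tilde\beta)\le e^{2\delta}\Phi(\beta_{\rm true}).$$
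Whether or not $\mathcal E$ occurs, $M(\hat p,\beta)\succeq e^{-3}\lambda I$ on $\Lambda$. Since $G$ is independent of $\tilde\beta$, Theorem 3.1 gives
$$\mathrm E\operatorname{tr}M(\hat p,\beta_{\rm true})^{-1}\le e^{8\delta}\Gamma\Phi(\beta_{\rm true})+\frac{3e^3d}{\lambda K^2}\le e^{9\delta}\Gamma\Phi(\beta_{\rm true}). \tag{S5}$$

*Step 3: Stage 3.* Condition on the first two stages. Put $e_t=\theta_t-\beta_{\rm true}$, $\eta_t=\nu^{-1}t^{-2/3}$, and $A_*=\rho M(\hat p,\beta_{\rm true})\succeq\nu I$. Lemma S.1 gives $\|e_t\|_{L^4}\le C\nu^{-1}(t+1)^{-1/3}$. Write
$$(e_{t-1}-e_t)/\eta_t=A_*e_{t-1}+g_t^0+\xi_t+\zeta_t,$$
with the following terms.

- The vectors $g_t^0=R_tu(\beta_{\rm true};x_t,y_t)$ are independent, with mean zero and covariance $A_*$.
- The vectors $\xi_t=g_t-g_t^0-\bar g(\theta_{t-1})$ are martingale differences with $\|\xi_t\|\le2\|e_{t-1}\|$.
- The remainder $\zeta_t$ comes from linearization, projection, and rounding.

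By (2), linearization contributes at most $\|e_{t-1}\|^2$ to $\|\zeta_t\|$. Projection contributes at most $2$, and only if $\|e_{t-1}\|+2\eta_t>1$. Its contribution is thus at most $2(\|e_{t-1}\|+2\eta_t)^2$. Rounding contributes at most $2t^{-4/3}$. So $\|\zeta_t\|_{L^2}\le C\nu^{-2}t^{-2/3}$.

Summation by parts gives $\|\sum_{t\le n}(e_{t-1}-e_t)/\eta_t\|_{L^2}\le Cn^{1/3}$. Orthogonality gives $\|\sum_{t\le n}\xi_t\|_{L^2}\le C\nu^{-1}n^{1/6}$. Sum the recursion and multiply by $(nA_*)^{-1}$ to obtain
$$\|\hat\beta-\beta_{\rm true}\|_{L^2}\le(\operatorname{tr}A_*^{-1}/n)^{1/2}+C\nu^{-3}n^{-2/3}.$$
Remove the conditioning by Minkowski's inequality, and use (S5). Then
$$\mathcal R^{1/2}\le(N/n)^{1/2}\{(e^{9\delta}\Gamma)^{1/2}+C\nu^{-3}n^{-1/6}\}.$$
Since $1/\nu\le K/\rho$ and $1/\delta\le K$, part (i) follows for $N\ge(K/\rho)^C$.

*Step 4: resources.* The algorithm stores $O(kd)$ numbers of $O(\log N)$ bits each, and an update takes $O(Jkd)$ operations. The rule is determined by $(\tilde\beta,\hat V,\hat\tau)$, whose entries are multiples of $K^{-8}$ bounded by $K^2$. For $\tilde\beta$ this uses $B\le2/\mu$, which follows from $\mu\|\beta-\beta_{\rm true}\|\le\|\mathrm Eu(\beta;x,y)\|\le2$ on $\Lambda$.

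If $k>d$, write $G=G_0O$, where $G_0$ is the $d\times d$ Cholesky factor of $GG^{\mathrm T}$ and $OO^{\mathrm T}=I$. The map $V\mapsto VO$ preserves $s_V$ and $\|V\|_F$, and $\langle G,VO\rangle=\langle G_0,V\rangle$. By (S3), $V_G$ lies in its range. Hence $p_{G_0}=p_G$, and Stage 2 may be run with $G_0$, which can be drawn directly by the Bartlett decomposition. This proves (ii). ∎

### S.4. Proof of Theorem 3.3

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$, and write $P(g)$ for the integral of $g$ under a law $P$. We use three published results.

**(F1)** If $Y$ is 1-Lipschitz on the sphere, then $\sigma\{|Y-\sigma(Y)|>t\}\le2e^{-cdt^2}$ (Vershynin 2018, Theorem 5.1.4).

**(F2)** Let $\xi_1,\dots,\xi_h$ be independent and uniform on the unit sphere of $\mathbb R^n$. For $t\ge0$, put $\Delta=(\sqrt n+t)/\sqrt h$. With probability at least $1-2e^{-t^2}$, we have $\|(n/h)\sum_i\xi_i\xi_i^{\mathrm T}-I\|\le C\max(\Delta,\Delta^2)$ (Vershynin 2018, Theorem 4.6.1).

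**(F3)** Let $X_1,\dots,X_h$ be jointly Gaussian, each $N(0,I_d)$, with joint covariance at most $\kappa I$. Then $\mathrm E\prod_ig(X_i)\le\{\mathrm Eg^\kappa(X_1)\}^{h/\kappa}$ for measurable $g\ge0$ (Chen, Dafnis, and Paouris 2015, Theorem 1).

Suppose that $0\le w\le1/\rho$ and $\sigma(w)\le1$. Apply $wZ\le wa+\rho^{-1}(Z-a)_+$ with $Z=\{Y-\sigma(Y)\}^2$ and $a=L/(cd)$. Then (F1) gives
$$\sigma\big[w\{Y-\sigma(Y)\}^2\big]\le CL/d. \tag{S6}$$

Fix an $S$-bit sampler and the prior of Lemma 2.1, with $\beta_0=0$ and any $r\le1$. Since $(m_t,\omega)$ is independent of $x_t$,
$$\bar p(x)=N^{-1}\sum_t\mathrm E\,p_t(x,m_t,\omega).$$
We will find $F$ for which $\mathcal Q=\operatorname{tr}M(\bar p,0)^{-1}/\Phi(0)$ is large. Both constructions draw $F$ at random, independently of $\omega$, in the form
$$F=\tfrac\rho2F_1+\tfrac\rho2F_2+(1-\rho)F_3.$$
Here $F_3$ is uniform on a sphere of fixed radius between $1/d$ and $1/2$. By (2), Assumption 2 then holds with $B=2$ and $\mu=1/(500d^3)$. The budget implies that $w=(1-\rho)\bar p/\rho$, viewed as a function on that sphere, meets the conditions of (S6).

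#### First construction: $\mathcal Q\ge1+c\min(1,\sqrt\gamma)$

Let $h=\lceil C_2\max(d,S/L)\rceil$, where $C_2$ is large. Draw $\xi_1,\dots,\xi_h$ independently from $\sigma$, and put $\Sigma=(d/h)\sum_i\xi_i\xi_i^{\mathrm T}$. Condition on the event $\|\Sigma-I\|\le C_1\sqrt{d/h}$. By (F2), it has probability at least $1/2$ for an absolute constant $C_1$.

Define
$$\alpha=\frac{\sqrt{h/d}}{2C_1},\qquad W=I+\alpha(\Sigma-I),\qquad M_0=\vartheta W^{-1/2},$$
where $\vartheta$ is chosen so that $\operatorname{tr}M_0=5d/8$. Then $\|W-I\|\le1/2$, $\operatorname{tr}W=d$, $\vartheta\le1$, and $M_0\succeq I/3$. The components of $F$ are as follows.

- $F_1$ is supported on $d$ unit eigenvectors of $W$, with $(d/2)F_1(xx^{\mathrm T})=M_0-I/8$. This is possible because the right side is positive definite with trace $d/2$.
- $F_2$ is uniform on the points $\xi_i/2$.
- $F_3$ is uniform on the sphere of radius $1/2$.

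*The sampler misses a quarter of $F_2$.* Let $f_2$ and $f_3$ be the means of $F_2(\bar p)$ and $F_3(\bar p)$ over $\xi=(\xi_i)$. For fixed $t$, put $Z=(m_t,\omega)$. The mutual information of $\xi$ and $Z$ is at most $S\log2$. The law of $\xi$ has Kullback–Leibler divergence at most $\log2$ from $\sigma^{\otimes h}$. Divergence from a product measure is superadditive, so
$$\sum_i\mathrm E\,\mathrm{KL}\{\mathrm{law}(\xi_i\mid Z)\,\|\,\sigma\}\le(S+1)\log2.$$
Apply data processing with the test $p_t(\cdot/2,Z)$. Then average over $Z$, $i$, and $t$, using convexity of the binary divergence $\mathrm{kl}$. This gives
$$\mathrm{kl}(f_2,f_3)\le(S+1)(\log2)/h\le2L/C_2.$$
The budget gives $\rho f_2/2+(1-\rho)f_3\le\rho$. If $f_2>3/4$, then $f_3\le5\rho/4\le5/8$, and so $\mathrm{kl}(f_2,f_3)\ge\mathrm{kl}(3/4,5\rho/4)\ge cL$. This is impossible for large $C_2$. Hence $f_2\le3/4$.

*The cost of missing these points.* Write $\tilde M(p)=4dM(p,0)=(d/\rho)F(pxx^{\mathrm T})$. The indicator $p^\circ$ of the supports of $F_1$ and $F_2$ has mean $\rho$, and
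$$M_1:=\tilde M(p^\circ)=M_0+(\Sigma-I)/8\succeq I/5.$$
For positive definite $M$ and $E=M-M_0$,
$$\operatorname{tr}M^{-1}=\operatorname{tr}M_0^{-1}-\vartheta^{-2}\operatorname{tr}(WE)+\operatorname{tr}(M_0^{-1}EM^{-1}EM_0^{-1}).$$
The last term is nonnegative, and it is at most $Cd^2/h$ when $M=M_1$. Therefore
$$\operatorname{tr}\tilde M(\bar p)^{-1}-\operatorname{tr}M_1^{-1}\ge\vartheta^{-2}d\,\mathcal T-Cd^2/h,\qquad\mathcal T=\rho^{-1}F\{(p^\circ-\bar p)x^{\mathrm T}Wx\}. \tag{S7}$$

Because $F(p^\circ-\bar p)\ge0$, replacing $x^{\mathrm T}Wx$ by $x^{\mathrm T}Wx-1/4$ can only decrease $\mathcal T$. After this replacement, consider each component.

- The contribution of $F_1$ is nonnegative.
- The contribution of $F_3$ is at least $-C\sqrt{L/d}$. This follows from (S6) and the Cauchy–Schwarz inequality, since $v\mapsto v^{\mathrm T}(W-I)v$ is 1-Lipschitz on the sphere and has mean zero.
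- At $x=\xi_i/2$, we have $x^{\mathrm T}Wx-1/4=\alpha d(1+\epsilon_i)/(4h)$, where $\epsilon_i=\sum_{j\ne i}\{(\xi_i^{\mathrm T}\xi_j)^2-1/d\}-1/d$.

Before conditioning on the event, the summands of $\epsilon_i$ are independent and centered given $\xi_i$, with variance at most $3/d^2$. So after conditioning, $\mathrm E|\epsilon_i|\le6\sqrt h/d$. It follows that
$$\mathrm E\,\mathcal T\ge\frac{\sqrt{d/h}}{16C_1}\Big(\frac14-\frac{6\sqrt h}d\Big)-C\sqrt{L/d}.$$

The hypotheses give $hL/d^2\le2C_2\sqrt{c_0}$. If $c_0$ is small in terms of $C_2$, some $\xi$ therefore has $\mathcal T\ge\sqrt{d/h}/(128C_1)$. Insert this in (S7), and use $\vartheta\le1$ and $\operatorname{tr}M_1^{-1}\le5d$. For large $C_2$,
$$\mathcal Q\ge1+c\sqrt{d/h}\ge1+c'\min(1,\sqrt\gamma).$$

#### Second construction: $\mathcal Q\ge c\gamma/\log\gamma$ for large $\gamma$

Let $\kappa=C_3\log\gamma$ and $h=\lceil8\kappa S/L\rceil$. Since $S\ge\max(d,L^2)$, for $\gamma$ above an absolute constant we have
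$$\gamma\le L\le h\le9\kappa d/\gamma\le d/2.$$
Let $U$ be a $d\times h$ standard Gaussian matrix. Let $\mathcal U$ be its column space and $\Pi$ the projection on $\mathcal U$. Put $a=h/d$. Take $F_1$ uniform on the unit sphere of $\mathcal U^\perp$. Take $F_2$ and $F_3$ uniform on the spheres of radius $a$ in $\mathcal U$ and $\mathbb R^d$, respectively.

The indicator $p^\circ$ of $\mathcal U\cup\mathcal U^\perp$ is admissible, and
$$4M(p^\circ,0)=\frac{I-\Pi}{2(d-h)}+\frac{a^2\Pi}{2h}.$$
Hence $\Phi(0)\le16d^2$. By (S6) with $Y(v)=\|\Pi v\|$, and since $L\le h$,
$$4\operatorname{tr}\{\Pi M(\bar p,0)\}\le a^2\{F_2(\bar p)+Ch/d\}.$$
The Cauchy–Schwarz inequality gives $\operatorname{tr}M^{-1}\ge h^2/\operatorname{tr}(\Pi M)$. Thus
$$\mathcal Q\ge\tfrac14\{F_2(\bar p)+Ch/d\}^{-1}. \tag{S8}$$
It remains to show that $\mathrm EF_2(\bar p)\le C/\gamma$.

Fix a function $p$ with values in $[0,1]$ and $F_3(p)\le\sqrt\rho$. Put $g(v)=p(av/\|v\|)$. Let $\zeta_1,\dots,\zeta_h$ be independent and uniform on the unit sphere of $\mathbb R^h$, and let $Y_p(U)=\mathrm E_\zeta g(U\zeta_1)$. Rotation invariance gives $F_2(p)=\mathrm E(Y_p\mid\mathcal U)$.

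By (F2), the event $\mathcal A=\{\|\sum_i\zeta_i\zeta_i^{\mathrm T}\|\le\kappa\}$ fails with probability at most $e^{-c\kappa h}$. Therefore
$$Y_p^h\le X_p+e^{-c\kappa h},\qquad X_p=\mathrm E_\zeta\Big\{1_{\mathcal A}\prod_ig(U\zeta_i)\Big\}.$$
For fixed $\zeta\in\mathcal A$, the vectors $U\zeta_i$ satisfy the hypothesis of (F3). Since $g^\kappa\le g$, we get $\mathrm EX_p\le\rho^{h/(2\kappa)}$. For any fixed family of at most $2^S$ such functions, Jensen's inequality now gives
$$\mathrm E\max_pF_2(p)\le\Big(\sum_p\mathrm EX_p\Big)^{1/h}+e^{-c\kappa}\le2^{S/h}\rho^{1/(2\kappa)}+e^{-c\kappa}.$$

For each $(t,\omega)$, apply this to those functions $p_t(\cdot,m,\omega)$ whose $F_3$-mean is at most $\sqrt\rho$. By the budget and Markov's inequality, the other messages are used with probability at most $2\sqrt\rho$, on average over $t$. Since $\log(1/\rho)\ge L/2\ge\gamma/2$,
$$\mathrm EF_2(\bar p)\le2e^{-\gamma/4}+e^{-\gamma/(8\kappa)}+e^{-c\kappa}\le C/\gamma$$
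for large $C_3$ and $\gamma$. By (S8), some $\mathcal U$ has $\mathcal Q\ge c\gamma/\log\gamma$.

#### Completion of the proof

Use the second construction when $\gamma$ exceeds a large constant, and the first otherwise. This gives an $F$ with
$$\mathcal Q\ge1+\chi,\qquad\chi=c\{\sqrt\gamma+\gamma/\log(2+\gamma)\},$$
where $c$ does not depend on $r$.

Since $1/d\le\gamma\le d$, we have $c/\sqrt d\le\chi\le Cd$. Choose $r=c'/\sqrt d$ so small that $e^{-4r}\ge1-\min(1,\chi)/10$. For $\rho N\ge Cd^7$, the second fraction in (3) is at most $\min(1,\chi)/\{10(1+\chi)\}$. Lemma 2.1 then gives
$$\sup_{\mathcal C_d}\mathcal R\ge(1+\chi)\{1-\min(1,\chi)/5\}\ge1+\chi/2.\qquad∎$$

### S.5. Proof of Corollary 3.4

For the upper bounds, apply Theorem 3.2 with $k=\lceil CL/\varepsilon^2\rceil$ and $\delta=\varepsilon/40$. Then $k'd=O(S_\varepsilon)$ and $\log K=O\{\log(d/\varepsilon)\}$.

For the lower bounds, fix a positive $c'<\min(c_0,c_1^2)$ and let $S=\lfloor c'S_\varepsilon\rfloor$. If the constant $c$ in the corollary is small enough, then $\max(d,L^2)\le S\le c_0d^2$. Also $\gamma\ge\varepsilon^2/c'$. By Theorem 3.3, every sampler with at most $S$ bits has
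$$\sup_{\mathcal C_d}\mathcal R\ge1+c_1\varepsilon/\sqrt{c'}>1+\varepsilon.\qquad∎$$
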